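\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,enumitem}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\diag}{\mathrm{diag}}

\title{Exact Eigenvalue Inclusion Sets for Block-Arrow Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which numbers can be eigenvalues of a block-arrow saddle-point matrix, given bounds on the spectra of its blocks and on the principal angles between the row spaces of its constraint blocks. The number of blocks is arbitrary, and the constraint blocks may be rank deficient or linearly dependent. With $k$ constraint blocks, the answer is a union of at most $2k+1$ intervals, whose endpoints are computable from semidefinite programs of order $k$. For double saddle-point systems the endpoints are roots of explicit quartics and quadratics, and we also find the exact range of each individual eigenvalue. The results sharpen recent bounds of Bradley and Greif and of Bergamaschi and Bergamaschi.
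\end{abstract}

\section{Introduction}
\label{sec:intro}

Block-arrow saddle-point systems arise when one primary unknown is coupled to several others that do not interact with each other. Their coefficient matrices are symmetric and have the form
\begin{equation}
\label{eq:arrow}
\sA=\begin{bmatrix}
A_0 & B_1^T & \cdots & B_k^T\\
B_1 & -A_1 & & \\
\vdots & & \ddots & \\
B_k & & & -A_k
\end{bmatrix},
\qquad
\sB=\begin{bmatrix}B_1\\ \vdots\\ B_k\end{bmatrix},
\end{equation}
with $A_0\succ0$ and $A_1,\dots,A_k\succeq0$. The case $k=2$ is one of the two canonical forms of double saddle-point systems in the classification of Bradley and Greif \cite{bg26}, who number the diagonal blocks from $1$. Convergence estimates for solvers such as MINRES require a set that contains the spectrum of $\sA$ and can be computed from information on the blocks. Our goal is to find the smallest such set.

Bounds for $k=1$ go back to Rusten and Winther \cite{rw92} and Silvester and Wathen \cite{sw94}. Block-tridiagonal matrices are treated in \cite{bg22,bmpp25}, and block-arrow matrices from particular applications or preconditioners in \cite{bb18,mst16}. Principal angles are used in \cite{bg23} to handle a singular leading block. For general block-arrow matrices with $k=2$, Bradley and Greif \cite[Theorem 5]{bg26} enclose the spectrum in two intervals, assuming that $\sB$ has full row rank. Their extremal bounds are roots of cubics and do not involve the angle between the row spaces of $B_1$ and $B_2$. Their upper bound on the negative eigenvalues involves this angle, but ignores the regularizing blocks. Bergamaschi and Bergamaschi \cite[Theorems 4 and 5]{bb26} extend the extremal bounds to all $k$. They bound the negative eigenvalues from above in terms of the smallest singular value of $\sB$ and the smallest eigenvalue among $A_1,\dots,A_k$. (They state their results for a split-preconditioned matrix, which again has the form \eqref{eq:arrow}.) In both papers the interior negative bound is the loosest in the experiments. It degenerates to zero when $\sB$ loses rank and one of the $A_i$ is singular.

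We work with a family that accommodates all the data used in \cite{bb26,bg26}.

\begin{definition}
\label{def:F}
Fix block sizes $n_0,\dots,n_k\ge1$ and put $m=n_1+\dots+n_k$. For $1\le i\ne j\le k$ fix numbers
\begin{gather*}
0<\mu_0^{\min}\le\mu_0^{\max},\qquad 0\le\mu_i^{\min}\le\mu_i^{\max},\qquad \gamma_{ij}=\gamma_{ji}\in[0,1],\\
0\le\tau^{\min}\le\sigma_i^{\min}\le\sigma_i^{\max}\le\tau^{\max},\qquad \sigma_i^{\max}>0 .
\end{gather*}
The family $\sF$ consists of the matrices \eqref{eq:arrow}, with symmetric $A_i\in\R^{n_i\times n_i}$, that satisfy the following conditions:
\begin{enumerate}[label={[C\arabic*]}]
\item \label{C1} The eigenvalues of $A_i$ lie in $[\mu_i^{\min},\mu_i^{\max}]$, for $0\le i\le k$.
\item \label{C2} $\sigma_i^{\min}\|y\|\le\|B_i^Ty\|\le\sigma_i^{\max}\|y\|$ for all $y\in\R^{n_i}$.
\item \label{C3} $|v^Tw|\le\gamma_{ij}\|v\|\,\|w\|$ for all $v\in\range(B_i^T)$ and $w\in\range(B_j^T)$, $i\neq j$.
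\item \label{C4} $\tau^{\min}\|y\|\le\|\sB^Ty\|\le\tau^{\max}\|y\|$ for all $y\in\R^m$.
\end{enumerate}
\end{definition}

Thus $\gamma_{ij}$ bounds the cosine of the smallest principal angle between two row spaces. Information that is not available may be left out. Taking $\sigma_i^{\min}=0$ allows any rank, and taking $\gamma_{ij}=1$ allows any angle. We call \ref{C4} \emph{inactive} if $\tau^{\min}=0$ and $(\tau^{\max})^2\ge\sum_i(\sigma_i^{\max})^2$, in which case it follows from \ref{C2}. This is the setting of \cite{bg26}.

Our main result, Theorem \ref{thm:main}, identifies the union of the spectra of all matrices in $\sF$. It holds for all block sizes with $n_0\ge m$, a restriction also present in \cite{bb26,bg26}. Every point of the set is attained, so no better enclosure can be derived from these data. The set may have gaps inside both its negative and its positive part. Under the hypotheses of \cite[Theorem 5]{bg26}, both extremal bounds of that theorem are always strictly improved, and its interior negative bound is improved by a factor that can be arbitrarily large.

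Section \ref{sec:examples} lists some examples. In Section \ref{sec:opt} we introduce the optimization problems that define the endpoints. Section \ref{sec:spec} contains the main theorem, invertibility conditions, explicit formulas, and bounds on individual eigenvalues. We apply the results to preconditioning in Section \ref{sec:prec} and conclude in Section \ref{sec:conc}.

\section{Examples of matrices in $\sF$}
\label{sec:examples}

The following problems have $k=2$ and are described in \cite[Section 2.2]{bg26}. None of them satisfies the rank hypothesis of \cite[Theorem 5]{bg26}.

\paragraph{Stokes--Darcy equations.} The discrete divergence $B_1$ comes with $A_1=0$. The interface block $B_2$ is rank deficient and comes with the positive definite Darcy stiffness matrix $A_2$. Here $\mu_1^{\min}=\sigma_2^{\min}=\tau^{\min}=0$, and the interior negative bounds of \cite{bb26,bg26} reduce to zero. Ours is strictly negative whenever $B_1$ has full row rank; see Corollary \ref{cor:inv}.

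\paragraph{Liquid crystal director modeling.} The same pattern occurs. The unit-vector constraints are not regularized, while the coupling to the electrostatic potential has nullity one and comes with a positive definite diagonal block.

\paragraph{Magma/mantle dynamics.} Both constraint blocks are the discrete divergence, so $\gamma_{12}=1$.

\section{Optimization interpretation}
\label{sec:opt}

For $a>0$ and $c,b\ge0$, let
\[
f_\pm(a,c,b)=\tfrac12\Big(a-c\pm\sqrt{(a+c)^2+4b}\Big)
\quad\text{be the eigenvalues of}\quad
\begin{bmatrix}a&\sqrt b\\ \sqrt b&-c\end{bmatrix}.
\]
Both functions are nondecreasing in $a$ and nonincreasing in $c$. In the variable $b$, the function $f_+$ is strictly increasing and $f_-$ is strictly decreasing. Moreover,
\begin{equation}
\label{eq:sep}
f_-\le-c\le0<a\le f_+,\qquad (t-a)(t+c)-b=(t-f_-)(t-f_+).
\end{equation}
It follows that
\begin{equation}
\label{eq:sign}
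\frac{(t-a)(t+c)-b}{a-t}\quad\text{has the sign of}\quad
\begin{cases}f_--t&\text{if }t<a,\\ f_+-t&\text{if }t>a.\end{cases}
\end{equation}

Let $K=\{1,\dots,k\}$ and let $e$ denote a vector of ones. For $J\subseteq K$, write $J^c=K\setminus J$ and $m_J=\sum_{i\in J}n_i$. Symbols such as $\mu^{\min}$ and $\sigma^{\max}$, without a subscript, denote the vectors with entries indexed by the set $J\subseteq K$ under consideration.

\begin{definition}
\label{def:ends}
For nonempty $J\subseteq K$, let $\Omega_J$ be the set of pairs $(p,X)$, with $p\in\R^J$ and symmetric $X=(x_{ij})_{i,j\in J}$, such that
\begin{gather*}
p\ge0,\qquad e^Tp=1,\qquad (\tau^{\min})^2\diag(p)\preceq X\preceq(\tau^{\max})^2\diag(p),\\
(\sigma_i^{\min})^2p_i\le x_{ii}\le(\sigma_i^{\max})^2p_i,\qquad |x_{ij}|\le\gamma_{ij}\sqrt{x_{ii}x_{jj}}\quad(i\ne j).
\end{gather*}
For each of the two signs, define
\[
\ell_J^\pm=\min_{(p,X)\in\Omega_J}f_\pm\big(\mu_0^{\min},\,p^T\mu^{\max},\,e^TXe\big),\qquad
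u_J^\pm=\max_{(p,X)\in\Omega_J}f_\pm\big(\mu_0^{\max},\,p^T\mu^{\min},\,e^TXe\big).
\]
Put $\ell_\emptyset^\pm=+\infty$, $u_\emptyset^\pm=-\infty$, $\ell^\pm=\ell_K^\pm$, $u^\pm=u_K^\pm$, and
\begin{equation}
\label{eq:Lambda}
\Lambda^\pm=\R\setminus\bigcup_{J\subseteq K}\big(u_J^\pm,\ \ell_{J^c}^\pm\big),
\end{equation}
where an open interval $(u,\ell)$ is empty if $u\ge\ell$.
\end{definition}

The angle constraint states that $\left[\begin{smallmatrix}\gamma_{ij}x_{ii}&x_{ij}\\x_{ij}&\gamma_{ij}x_{jj}\end{smallmatrix}\right]\succeq0$. Hence $\Omega_J$ is a compact set defined by linear matrix inequalities. For fixed $a$ and $t$, the quotient in \eqref{eq:sign} is affine in $(c,b)$. Comparing $t$ with $\ell_J^\pm$ or $u_J^\pm$ therefore takes one semidefinite program of order $|J|$, and each endpoint can be found by bisection. The block sizes play no role in this computation.

The next lemma explains the meaning of $p$ and $X$.

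\begin{lemma}[Feasibility]
\label{lem:feas}
Let $\sA\in\sF$, and let $y=(y_1,\dots,y_k)\in\R^m$ be a unit vector with $y_i=0$ for $i\notin J$. For $i,j\in J$ put $p_i=\|y_i\|^2$ and $x_{ij}=(B_i^Ty_i)^T(B_j^Ty_j)$. Then $(p,X)\in\Omega_J$ and $e^TXe=\|\sB^Ty\|^2$.
\end{lemma}

\begin{proof}
The constraints on the entries of $X$ follow from \ref{C2} and \ref{C3}. Given $z\in\R^J$, let $y_z$ have blocks $z_iy_i$ for $i\in J$ and zero blocks elsewhere. Then $z^TXz=\|\sB^Ty_z\|^2$ and $z^T\diag(p)z=\|y_z\|^2$, so \ref{C4} gives the two matrix inequalities. The choice $z=e$ gives the last assertion.
\end{proof}

\begin{example}
\label{ex:theta}
Let $G$ be a graph on $K$, and take $\gamma_{ij}=0$ on its edges and $\gamma_{ij}=1$ elsewhere. Let $A_0=I$, $A_i=0$ and $\sigma_i^{\min}=\sigma_i^{\max}=1$, with \ref{C4} inactive. The feasible $X$ are the positive semidefinite matrices of trace one that vanish on the edges. The maximum of $e^TXe$ over this set is the Lov\'asz number $\vartheta(G)$ \cite{l79}, so
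\[
u^+=\tfrac12\Big(1+\sqrt{1+4\vartheta(G)}\Big).
\]
The bound of \cite{bb26} has $k$ in place of $\vartheta(G)$. Since Theorem \ref{thm:main} shows that $u^+$ is attained, any formula for the optimal bounds must contain $\vartheta$ as a special case.
\end{example}

\section{Spectral Properties of Matrices in $\sF$}
\label{sec:spec}

Unless stated otherwise, we assume $n_0\ge m$. We use the following standard facts \cite{hj12}: Sylvester's law of inertia, Cauchy interlacing, and Weyl's monotonicity theorem, by which $\sM\preceq\sM'$ implies the same inequality for each ordered eigenvalue.

\paragraph{Notation.} Eigenvalues are listed in increasing order. For a matrix of the form \eqref{eq:arrow} we write
\[
\lambda_\nu^-=\lambda_\nu,\qquad \lambda_\nu^+=\lambda_{n_0+\nu}\qquad(1\le\nu\le m)
\]
for the $m$ smallest and the $m$ largest eigenvalues. The remaining $n_0-m$ are called the \emph{middle} eigenvalues. A statement containing $\pm$ is to be read with the same sign throughout.

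\subsection{Reduced matrices}

Our first tool is a case of Duffin's minimax principle for overdamped quadratic pencils \cite{d55}; see \cite{llt02} for such principles for block operator matrices. We include the short proof.

\begin{lemma}[Minimax principle]
\label{lem:minmax}
Let $a>0$, $C\succeq0$ and $B\in\R^{m\times n}$, and put
\[
\sM=\begin{bmatrix}aI&B^T\\B&-C\end{bmatrix},\qquad Q(t)=(t-a)(tI+C)-BB^T .
\]
Then
\begin{equation}
\label{eq:det}
\det(tI-\sM)=(t-a)^{n-m}\det Q(t).
\end{equation}
Suppose that $n\ge m$, and for unit $y\in\R^m$ let $F_\pm(y)=f_\pm(a,y^TCy,\|B^Ty\|^2)$. Then
\begin{equation}
\label{eq:minmax}
\lambda_\nu^\pm(\sM)=\min_{\dim Y=\nu}\ \max_{y\in Y,\ \|y\|=1}F_\pm(y).
\end{equation}
In particular, $\lambda_1^\pm=\min F_\pm$ and $\lambda_m^\pm=\max F_\pm$. For every subspace $Y$ of dimension $d\ge1$,
\begin{equation}
\label{eq:sub}
\lambda_d^\pm(\sM)\le\max_{y\in Y,\ \|y\|=1}F_\pm(y),\qquad
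\lambda_{m-d+1}^\pm(\sM)\ge\min_{y\in Y,\ \|y\|=1}F_\pm(y).
\end{equation}
\end{lemma}

\begin{proof}
For $t\ne a$, block elimination shows that $\sM-tI$ is congruent, by a unit triangular matrix, to $(a-t)I_n\oplus(a-t)^{-1}Q(t)$. This gives \eqref{eq:det}.

Let $d_\nu^\pm$ be the right-hand side of \eqref{eq:minmax}. Apply \eqref{eq:sign} to $(a-t)^{-1}y^TQ(t)y$ and count the negative eigenvalues of $\sM-tI$. For $t<a$ we find that $\lambda_\nu<t$ if and only if $d_\nu^-<t$. Since $d_\nu^-<a$, this forces $\lambda_\nu=d_\nu^-$. For $t>a$ we find that $\lambda_{n+\nu}<t$ if and only if $d_\nu^+<t$. Here $d_\nu^+\ge a$ by \eqref{eq:sep}, and $\lambda_{n+\nu}\ge\lambda_{m+1}\ge a$ by interlacing. Hence $\lambda_{n+\nu}=d_\nu^+$.

The first inequality in \eqref{eq:sub} is immediate. The second holds because every subspace of dimension $m-d+1$ contains a unit vector of $Y$.
\end{proof}

The R-matrix method of \cite{bg22,bg26} replaces each block by a scalar. To retain the angles, we instead keep one primary variable for each constraint block. For nonempty $J$, let $\sH_J$ be the set of symmetric matrices $H=(h_{ij})_{i,j\in J}$ with
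\[
(\tau^{\min})^2I\preceq H\preceq(\tau^{\max})^2I,\qquad
(\sigma_i^{\min})^2\le h_{ii}\le(\sigma_i^{\max})^2,\qquad
|h_{ij}|\le\gamma_{ij}\sqrt{h_{ii}h_{jj}}\quad(i\ne j).
\]
The set $\sH_J$ is compact, and it is convex because the geometric mean is concave. It contains every diagonal matrix whose entries satisfy the middle constraint. If $J$ and $J'$ are disjoint, the direct sum of a member of $\sH_J$ and a member of $\sH_{J'}$ belongs to $\sH_{J\cup J'}$.

Let $\Theta_J$ be the compact convex set of triples $(a,c,H)$ with $a\in[\mu_0^{\min},\mu_0^{\max}]$, $c_i\in[\mu_i^{\min},\mu_i^{\max}]$ for $i\in J$, and $H\in\sH_J$. We define the reduced matrix, of order $2|J|$, by
\[
R(a,c,H)=\begin{bmatrix}aI&H^{1/2}\\H^{1/2}&-\diag(c)\end{bmatrix}.
\]

\begin{lemma}[Endpoints as eigenvalues of reduced matrices]
\label{lem:red}
For nonempty $J\subseteq K$,
\[
\ell_J^\pm=\min_{\Theta_J}\lambda_1^\pm(R),\qquad u_J^\pm=\max_{\Theta_J}\lambda_{|J|}^\pm(R).
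\]
The minimum is attained with $(a,c)=(\mu_0^{\min},\mu^{\max})$, and the maximum with $(a,c)=(\mu_0^{\max},\mu^{\min})$.
\end{lemma}

\begin{proof}
For the matrix $R$ we have $F_\pm(y)=f_\pm(a,\sum_ic_iy_i^2,y^THy)$. Given a unit vector $y$ and $H\in\sH_J$, put $p_i=y_i^2$ and $X=\diag(y)H\diag(y)$. Then $(p,X)\in\Omega_J$ and $e^TXe=y^THy$.

Every $(p,X)\in\Omega_J$ arises in this way. Indeed, take $y_i=\sqrt{p_i}$ and let $J'$ be the support of $p$. The rows of $X$ outside $J'$ vanish, since $X\succeq0$ has zero diagonal entries there. The matrix $(x_{ij}/(y_iy_j))_{i,j\in J'}$ lies in $\sH_{J'}$, and we extend it to a member of $\sH_J$ by a diagonal summand.

The assertions now follow from Lemma \ref{lem:minmax} and the monotonicity of $f_\pm$ in $a$ and $c$.
\end{proof}

\subsection{The exact eigenvalue set}

\begin{theorem}[Exact eigenvalue set for $\sF$]
\label{thm:main}
Let $n_0\ge m$.
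\begin{enumerate}[label=(\roman*)]
\item For every $\sA\in\sF$ and every nonempty $J\subseteq K$,
\[
\lambda^\pm_{m_J}(\sA)\le u_J^\pm,\qquad \lambda^\pm_{m-m_J+1}(\sA)\ge\ell_J^\pm .
\]
The middle eigenvalues of $\sA$ lie in $[\mu_0^{\min},\mu_0^{\max}]$.
\item We have $\{\lambda_\nu^\pm(\sA):\sA\in\sF,\ 1\le\nu\le m\}=\Lambda^\pm$. The union of the spectra of all matrices in $\sF$ equals
\[
\Lambda^-\cup[\mu_0^{\min},\mu_0^{\max}]\cup\Lambda^+\quad\text{if }n_0>m,
\qquad\text{and}\qquad \Lambda^-\cup\Lambda^+\quad\text{if }n_0=m .
\]
\item Fix a sign and number the constraint blocks so that $u_{\{1\}}^\pm\le\dots\le u_{\{k\}}^\pm$. Then
\[
\Lambda^\pm=[\ell^\pm,u^\pm]\setminus\bigcup_{r=1}^{k-1}\big(u^\pm_{\{1,\dots,r\}},\ \ell^\pm_{\{r+1,\dots,k\}}\big).
\]
If the $r$th gap is nonempty, then for every $\sA\in\sF$ exactly $n_1+\dots+n_r$ of the eigenvalues $\lambda_\nu^\pm(\sA)$ lie below it.
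\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Eigenvalue bounds.} Replacing $A_0$ by $\mu_0^{\max}I$ and each $A_i$ by $\mu_i^{\min}I$ decreases no eigenvalue of $\sA$. Apply Lemma \ref{lem:minmax} to the resulting matrix, with $Y$ the $m_J$-dimensional space of vectors whose blocks vanish outside $J$. By Lemma \ref{lem:feas}, each unit vector $y\in Y$ gives a pair $(p,X)\in\Omega_J$ with
\[
F_\pm(y)=f_\pm(\mu_0^{\max},p^T\mu^{\min},e^TXe)\le u_J^\pm .
\]
The upper bound in (i) follows from \eqref{eq:sub}. The lower bound is obtained in the same way from $\mu_0^{\min}I$ and $\mu_i^{\max}I$. Interlacing with $A_0$ gives $\lambda_{m+1}\ge\mu_0^{\min}$ and $\lambda_{n_0}\le\mu_0^{\max}$, which completes (i).

Now let $J\subseteq K$ be arbitrary. If $\nu\le m_J$, then $\lambda_\nu^\pm\le u_J^\pm$. Otherwise $\nu\ge m-m_{J^c}+1$, and then $\lambda_\nu^\pm\ge\ell_{J^c}^\pm$. Hence $\lambda_\nu^\pm(\sA)\in\Lambda^\pm$ for all $\nu$.

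\medskip\noindent
{\bf Embedding of the reduced matrices.} Let $(a,c,H)\in\Theta_K$. Form the direct sum of $R(a,c,H)$, of $n_i-1$ copies of the $2\times2$ matrix $R(a,c_i,h_{ii})$ for each $i$, and of $aI_{n_0-m}$. After a symmetric permutation, this is a matrix $\sA$ of the form \eqref{eq:arrow} with the prescribed block sizes, in which
\[
A_0=aI,\qquad A_i=c_iI,\qquad B_iB_i^T=h_{ii}I .
\]
Thus \ref{C1} and \ref{C2} hold. For $i\ne j$, the only possibly nonzero entry of $B_iB_j^T$ is $h_{ij}$. Therefore
\[
|y_i^TB_iB_j^Ty_j|\le|h_{ij}|\,\|y_i\|\,\|y_j\|\le\gamma_{ij}\|B_i^Ty_i\|\,\|B_j^Ty_j\|,
\]
which is \ref{C3}. Up to a permutation, $\sB\sB^T$ is the direct sum of $H$ and copies of the numbers $h_{ii}$, so \ref{C4} holds. Hence $\sA\in\sF$.

By \eqref{eq:sep} and \eqref{eq:minmax}, the eigenvalues $\lambda^-$ of each reduced summand are nonpositive, and its eigenvalues $\lambda^+$ are at least $a$. So the middle eigenvalues of $\sA$ equal $a$, and every $\lambda_\nu^\pm(R(a,c,H))$ occurs among $\lambda_1^\pm(\sA),\dots,\lambda_m^\pm(\sA)$. The latter conclusion extends to reduced matrices from any $\Theta_J$, since each is a direct summand of one from $\Theta_K$.

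\medskip\noindent
{\bf Every point of $\Lambda^\pm$ is attained.} Fix a sign, and suppose that $t\ne\lambda_\nu^\pm(\sA)$ for all $\sA\in\sF$ and all $\nu$. By the previous step, on each $\Theta_J$ every function $\lambda_\nu^\pm(R)$ avoids the value $t$. These functions are continuous and $\Theta_J$ is connected. So each of them is either less than $t$ on all of $\Theta_J$, or greater than $t$ on all of $\Theta_J$.

Let $J$ be the set of indices $i$ for which $\lambda_1^\pm(R)<t$ on $\Theta_{\{i\}}$. Suppose that $J\neq\emptyset$, and take a point of $\Theta_J$ with diagonal $H$. There $R$ is a direct sum of reduced matrices from the sets $\Theta_{\{i\}}$ with $i\in J$, and so $\lambda_{|J|}^\pm(R)<t$. This inequality then holds on all of $\Theta_J$, and Lemma \ref{lem:red} gives $u_J^\pm<t$. The same argument, applied to $\lambda_1^\pm(R)$ on $\Theta_{J^c}$, gives $\ell_{J^c}^\pm>t$. For an empty index set these inequalities hold by convention. Hence $t\notin\Lambda^\pm$.

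When $n_0>m$, the embedding also shows that every $a\in[\mu_0^{\min},\mu_0^{\max}]$ is a middle eigenvalue. This proves (ii).

\medskip\noindent
{\bf Location of the gaps.} The choices $J=\emptyset$ and $J=K$ in \eqref{eq:Lambda} remove $(-\infty,\ell^\pm)$ and $(u^\pm,\infty)$. Suppose that another $J$ gives a nonempty interval. Padding with zeros embeds $\Omega_{\{i\}}$ in $\Omega_J$ for $i\in J$. Hence, for $i\in J$ and $j\notin J$,
\[
u_{\{i\}}^\pm\le u_J^\pm<\ell_{J^c}^\pm\le\ell_{\{j\}}^\pm\le u_{\{j\}}^\pm .
\]
So $J=\{1,\dots,r\}$ for some $r$. The eigenvalue count follows from (i).
\end{proof}

\begin{remark}
The inclusion of the spectrum in $\Lambda^-\cup\Lambda^+$ remains valid when $n_0<m$. To see this, append $m-n_0$ zero columns to $\sB$ and extend $A_0$ by $\mu_0^{\min}I$. This preserves \ref{C1}--\ref{C4} and only adds eigenvalues.
\end{remark}

\begin{remark}
In \cite{bg26} the data are the actual extreme eigenvalues, singular values and angle, rather than bounds on them. If the block sizes are free, this makes no difference. With \ref{C4} inactive, each bound in \ref{C1}--\ref{C3} is attained by some member of $\sF$. A blockwise direct sum of such members with any given member attains all the bounds at once, and it retains the eigenvalues of the given member.
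\end{remark}

We now compare the theorem with the earlier bounds. Let $\sigma=\sigma^{\max}\in\R^k$, and put
\[
\hat\ell=\lambda_{\min}\begin{bmatrix}\mu_0^{\min}&\sigma^T\\ \sigma&-\diag(\mu^{\max})\end{bmatrix},\qquad
\hat u=\lambda_{\max}\begin{bmatrix}\mu_0^{\max}&\sigma^T\\ \sigma&-\diag(\mu^{\min})\end{bmatrix}.
\]
These are the extremal bounds of \cite[Theorem 5]{bb26}. For $k=2$ they are the cubic roots in \cite[Theorem 5]{bg26}. The two interior bounds in the next proposition are those of \cite[Theorem 4]{bb26}.

\begin{proposition}[Comparison with earlier bounds]
\label{prop:comp}
We have
\[
\hat\ell\le\ell^-,\qquad u^-\le f_-\big(\mu_0^{\max},\min_{i\in K}\mu_i^{\min},(\tau^{\min})^2\big),\qquad \mu_0^{\min}\le\ell^+,\qquad u^+\le\hat u .
\]
If some $\gamma_{ij}<1$, the first and last inequalities are strict. For $k=2$ we also have
\begin{equation}
\label{eq:compBG}
u^-\le f_-\big(\mu_0^{\max},\,0,\,(1-\gamma_{12})\min\{\sigma_1^{\min},\sigma_2^{\min}\}^2\big).
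\end{equation}
\end{proposition}

\begin{proof}
Let $(p,X)\in\Omega_K$ and $y_i=\sqrt{p_i}$. Then $(\tau^{\min})^2\le e^TXe\le(\sigma^Ty)^2$. For $k=2$ we also have $e^TXe\ge(1-\gamma_{12})(x_{11}+x_{22})$. The lower estimates and \eqref{eq:sep} give the interior bounds.

Next, apply Lemma \ref{lem:minmax} with $a=\mu_0^{\max}$, $C=\diag(\mu^{\min})$ and $B=[\sigma\ 0]\in\R^{k\times k}$. It gives $\hat u=\max F_+$, and hence $u^+\le\hat u$. Suppose that equality holds, and let $(p,X)$ attain $u^+$. Then $F_+(y)=\hat u$ and $e^TXe=(\sigma^Ty)^2$. By \eqref{eq:sep}, $Q(\hat u)\succeq0$ and $y^TQ(\hat u)y=0$, so $Q(\hat u)y=0$. This reads
\[
(\hat u-a)(\hat u+\mu_i^{\min})\,y_i=\sigma_i\,\sigma^Ty>0\qquad(i\in K),
\]
so every $y_i$ is positive. If some $\gamma_{ij}<1$, then $x_{ij}<\sigma_i\sigma_jy_iy_j$, which contradicts $e^TXe=(\sigma^Ty)^2$. The proof for $\hat\ell=\min F_-$ is the same, with $a=\mu_0^{\min}$ and $C=\diag(\mu^{\max})$.
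\end{proof}

The interior negative bound of \cite[Theorem 5]{bg26} is \eqref{eq:compBG} with the smaller factor $(1-\gamma_{12})^2$ in place of $1-\gamma_{12}$. The form \eqref{eq:compBG} itself can be read off from \cite[Lemma 4]{bg26}. Example \ref{ex:num} below shows that $|u^-|$ can exceed the magnitudes of all these interior negative bounds by an arbitrarily large factor.

\subsection{Invertibility conditions}

Let $\Gamma_J$ be the matrix with zero diagonal and off-diagonal entries $\gamma_{ij}$, $i,j\in J$, and let $\rho(\Gamma_J)$ be its spectral radius. For $s\in\R^J$ put
\[
H_\pm(s)=\diag(s)(I\pm\Gamma_J)\diag(s).
\]
If $H\in\sH_J$ and $s_i=\sqrt{h_{ii}}$, then for every $y$, with $|y|$ taken entrywise,
\begin{equation}
\label{eq:sandwich}
|y|^TH_-(s)|y|\le y^THy\le|y|^TH_+(\sigma^{\max})|y| .
\end{equation}
The condition $\rho(\Gamma_J)<1$ is a known sharp criterion for linear independence of subspaces; see Feshchenko \cite{f20}. In our setting it is needed only for the blocks that may lack regularization.

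\begin{corollary}[Invertibility of all matrices in $\sF$]
\label{cor:inv}
Let \ref{C4} be inactive, and let $Z=\{i\in K:\mu_i^{\min}=0\}$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every matrix in $\sF$ is invertible;
\item $u^-<0$;
\item $Z=\emptyset$, or $\rho(\Gamma_Z)<1$ and $\sigma_i^{\min}>0$ for all $i\in Z$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} shows that (i) and (ii) are equivalent. Now $f_-(a,c,b)=0$ if and only if $c=b=0$. By Lemmas \ref{lem:minmax} and \ref{lem:red}, $u^-=0$ therefore holds exactly when $Z\ne\emptyset$ and $\sH_Z$ contains a singular matrix. Under (iii), this is excluded by \eqref{eq:sandwich}. If $\sigma_i^{\min}=0$ for some $i\in Z$, then $\sH_Z$ contains a singular diagonal matrix. If $\rho=\rho(\Gamma_Z)\ge1$, then it contains $\diag(\sigma^{\max})(I-\Gamma_Z/\rho)\diag(\sigma^{\max})$. This matrix is singular because $\rho$ is the largest eigenvalue of the nonnegative matrix $\Gamma_Z$.
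\end{proof}

\subsection{Individual eigenvalues and explicit endpoints}

When the row spaces themselves are known, the range of each eigenvalue can be found. The block sizes are unrestricted in this result. Fix orthogonal projectors $P_i$ on $\R^{n_0}$ of rank $r_i\le n_i$. Let $\sG$ be the family of matrices \eqref{eq:arrow} that satisfy \ref{C1} and
\[
(\sigma_i^{\min})^2P_i\preceq B_i^TB_i\preceq(\sigma_i^{\max})^2P_i\qquad(i\in K).
\]
In $\sG$, the number $\sigma_i^{\min}$ bounds only the $r_i$ largest singular values of $B_i$, so a known nullity is allowed. Choose $V_i\in\R^{n_i\times n_0}$ with $V_i^TV_i=P_i$. Let $\sA(a,c,s)$ be the matrix \eqref{eq:arrow} with $A_0=aI$, $A_i=c_iI$ and $B_i=s_iV_i$. For $t\in\R$ define
\[
s_i^L(t)=\begin{cases}\sigma_i^{\min}&\text{if }t+\mu_i^{\max}\ge0,\\ \sigma_i^{\max}&\text{otherwise,}\end{cases}
\qquad
s_i^U(t)=\begin{cases}\sigma_i^{\max}&\text{if }t+\mu_i^{\min}>0,\\ \sigma_i^{\min}&\text{otherwise.}\end{cases}
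\]
Each of the vectors $s^L(t)$ and $s^U(t)$ takes at most $k+1$ values.

\begin{theorem}[Exact range of each eigenvalue in $\sG$]
\label{thm:each}
For $1\le\nu\le n_0+m$, the set $\{\lambda_\nu(\sA):\sA\in\sG\}$ equals
\[
\Big[\min_t\lambda_\nu\big(\sA(\mu_0^{\min},\mu^{\max},s^L(t))\big),\ \max_t\lambda_\nu\big(\sA(\mu_0^{\max},\mu^{\min},s^U(t))\big)\Big].
\]
More precisely, if $\sA\in\sG$ and $\lambda=\lambda_\nu(\sA)$, then
\begin{equation}
\label{eq:corner}
\lambda_\nu\big(\sA(\mu_0^{\min},\mu^{\max},s^L(\lambda))\big)\le\lambda\le\lambda_\nu\big(\sA(\mu_0^{\max},\mu^{\min},s^U(\lambda))\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\mu_0^{\max}$ and $c=\mu^{\min}$. Let $\sA'$ be obtained from $\sA$ by replacing $A_0$ with $aI$ and each $A_i$ with $c_iI$. Then $\lambda_\nu(\sA')\ge\lambda$. Take $t<\lambda$ so close to $\lambda$ that each $t+c_i$ is nonzero, and is positive exactly when $\lambda+c_i>0$. Eliminating the trailing blocks shows that $\sA'-tI$ is congruent to
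\[
T\oplus\bigoplus_{i=1}^k\big(-(t+c_i)I\big),\qquad T=(a-t)I+\sum_{i=1}^k\frac{B_i^TB_i}{t+c_i}.
\]
By the definition of $s^U$,
\[
\frac{B_i^TB_i}{t+c_i}\preceq\frac{s_i^U(\lambda)^2P_i}{t+c_i}.
\]
Replacing each $B_i$ by $s_i^U(\lambda)V_i$ therefore does not reduce the number of eigenvalues greater than $t$. Hence $\lambda_\nu(\sA(a,c,s^U(\lambda)))>t$. Letting $t\uparrow\lambda$ gives the upper bound in \eqref{eq:corner}.

For the lower bound, take $a=\mu_0^{\min}$, $c=\mu^{\max}$ and $t\downarrow\lambda$. Now $t+c_i>0$ exactly when $\lambda+c_i\ge0$. Replacing $B_i$ by $s_i^L(\lambda)V_i$ decreases $T$ in the semidefinite order, and so does not reduce the number of eigenvalues less than $t$.

Finally, $\sA(a,c,s)\in\sG$ for all $(a,c,s)$ in the box defined by the data. Both endpoints are attained on this box, and by continuity so is every value between them.
\end{proof}

This theorem allows us to dispense with semidefinite programming when the cosines are not too large.

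\begin{theorem}[Explicit endpoints]
\label{thm:explicit}
Let \ref{C4} be inactive, and let $J$ be nonempty with $\rho(\Gamma_J)\le1$. Then, with $d=|J|$,
\begin{align*}
\ell_J^-&=\lambda_1^-\big(R(\mu_0^{\min},\mu^{\max},H_+(\sigma^{\max}))\big),&
u_J^-&=\max_{i\in J}\lambda_d^-\big(R(\mu_0^{\max},\mu^{\min},H_-(s^U(-\mu_i^{\min})))\big),\\
\ell_J^+&=\lambda_1^+\big(R(\mu_0^{\min},\mu^{\max},H_-(\sigma^{\min}))\big),&
u_J^+&=\lambda_d^+\big(R(\mu_0^{\max},\mu^{\min},H_+(\sigma^{\max}))\big).
\end{align*}
\end{theorem}

\begin{proof}
Since $I\pm\Gamma_J\succeq0$, we have $H_\pm(s)\in\sH_J$ whenever $\sigma^{\min}\le s\le\sigma^{\max}$. Combine Lemmas \ref{lem:minmax} and \ref{lem:red} with \eqref{eq:sandwich} and the monotonicity of $f_\pm$ in $b$. This gives the formulas for $\ell_J^-$ and $u_J^+$. It also shows that each of $u_J^-$ and $\ell_J^+$ is attained at a matrix $H_-(s)$ with $\sigma^{\min}\le s\le\sigma^{\max}$.

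Let $V_i$, $i\in J$, be the rows of $(I-\Gamma_J)^{1/2}$, which are unit vectors. By \eqref{eq:det}, $R(a,c,H_-(s))$ has the same spectrum as the corresponding matrix $\sA(a,c,s)$. So we may apply \eqref{eq:corner}. For $\lambda=\ell_J^+>0$ we have $s^L(\lambda)=\sigma^{\min}$, which gives the formula for $\ell_J^+$. For $\lambda=u_J^-$, \eqref{eq:sep} gives $\lambda\le-\min_{i\in J}\mu_i^{\min}$. Among the indices $i\in J$ with $\mu_i^{\min}\le-\lambda$, choose one with the largest $\mu_i^{\min}$. Then $s^U(\lambda)=s^U(-\mu_i^{\min})$, which gives the formula for $u_J^-$.
\end{proof}

\subsection{Double saddle-point matrices}

For $k=2$ we have $\rho(\Gamma_K)=\gamma_{12}\le1$, so Theorem \ref{thm:explicit} covers every angle. Define
\[
g_i(\lambda)=(\lambda-a)(\lambda+c_i)-s_i^2,\qquad
\chi_\gamma(\lambda)=g_1(\lambda)g_2(\lambda)-\gamma^2s_1^2s_2^2 .
\]
By \eqref{eq:det}, the quartic $\chi_{\gamma_{12}}$ is the characteristic polynomial of $R(a,c,H_\pm(s))$. Denote its roots by $z_1\le z_2\le0<z_3\le z_4$, regarded as functions of $(a,c,s)$. The cubics of \cite{bg26} are $\chi_1(\lambda)/(\lambda-a)$. They thus correspond to a zero angle, the case that the hypothesis of \cite[Theorem 5]{bg26} excludes.

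\begin{corollary}[Exact eigenvalue set, $k=2$]
\label{cor:two}
Let $k=2$, let \ref{C4} be inactive, and number the blocks so that $\mu_1^{\min}\le\mu_2^{\min}$. Then
\begin{gather*}
\ell^-=z_1(\mu_0^{\min},\mu^{\max},\sigma^{\max}),\qquad
\ell^+=z_3(\mu_0^{\min},\mu^{\max},\sigma^{\min}),\qquad
u^+=z_4(\mu_0^{\max},\mu^{\min},\sigma^{\max}),\\
u^-=\max\Big\{z_2\big(\mu_0^{\max},\mu^{\min},(\sigma_1^{\min},\sigma_2^{\min})\big),\ z_2\big(\mu_0^{\max},\mu^{\min},(\sigma_1^{\min},\sigma_2^{\max})\big)\Big\}.
\end{gather*}
For $i=1,2$ let
\begin{align*}
I_i^-&=\big[f_-(\mu_0^{\min},\mu_i^{\max},(\sigma_i^{\max})^2),\ f_-(\mu_0^{\max},\mu_i^{\min},(\sigma_i^{\min})^2)\big],\\
I_i^+&=\big[f_+(\mu_0^{\min},\mu_i^{\max},(\sigma_i^{\min})^2),\ f_+(\mu_0^{\max},\mu_i^{\min},(\sigma_i^{\max})^2)\big].
\end{align*}
If $I_1^\pm$ and $I_2^\pm$ intersect, then $\Lambda^\pm=[\ell^\pm,u^\pm]$. Otherwise $\Lambda^\pm$ is this interval with the open interval between $I_1^\pm$ and $I_2^\pm$ removed.
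\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:explicit} and Theorem \ref{thm:main}(iii), noting that $I_i^\pm=[\ell_{\{i\}}^\pm,u_{\{i\}}^\pm]$.
\end{proof}

Knowledge of all the principal angles gives a bound for each eigenvalue.

\begin{corollary}[Individual eigenvalues, $k=2$]
Let $k=2$ and $r=\min\{r_1,r_2\}$, and let $\theta_1,\dots,\theta_r$ be the principal angles between $\range(P_1)$ and $\range(P_2)$. For all block sizes, the eigenvalues of the matrices $\sA(a,c,s)$ in Theorem \ref{thm:each} are the roots of
\[
(\lambda-a)^{n_0-r_1-r_2}\prod_{i=1}^2(\lambda+c_i)^{n_i-r_i}g_i(\lambda)^{r_i-r}\prod_{j=1}^r\chi_{\cos\theta_j}(\lambda).
\]
A negative power of $\lambda-a$ cancels against the quartics with $\theta_j=0$.
\end{corollary}

\begin{proof}
Take the first $r_i$ rows of $V_i$ to be principal vectors \cite{bg73}, and take the other rows to be zero. Then $Q(\lambda)$ splits into $r$ blocks of order two with determinants $\chi_{\cos\theta_j}(\lambda)$, together with, for each $i$, $r_i-r$ diagonal entries $g_i(\lambda)$ and $n_i-r_i$ diagonal entries $(\lambda-a)(\lambda+c_i)$. Now use \eqref{eq:det}.
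\end{proof}

\begin{example}
\label{ex:num}
Let $k=2$ and $n_0>m$, with \ref{C4} inactive. Take $A_0=I$, $A_1=0$, $A_2=2I$, and
\[
\sigma_1^{\min}=\sigma_1^{\max}=\sqrt6,\qquad \sigma_2^{\min}=\varepsilon\in[0,1],\qquad\sigma_2^{\max}=4,\qquad \gamma_{12}=\sqrt3/2 .
\]
For $s_2=4$ the quartic is
\[
\lambda^4-25\lambda^2+12\lambda+36=(\lambda+1)(\lambda^3-\lambda^2-24\lambda+36),
\]
and $z_2=-1$. For $s_2=\varepsilon$ the quartic is nonpositive at $-2$ and equals $8-\varepsilon^2/2>0$ at $-1$, so $z_2<-1$. Hence $u^-=-1$ for every $\varepsilon\in[0,1]$. Note that this interior bound is attained at the \emph{largest} singular value of $B_2$.

If the smallest singular value of $B_2$ is $\varepsilon$, then that of $\sB$ is at most $\varepsilon$. The interior negative bounds of \cite{bg26}, of \cite{bb26}, and of \eqref{eq:compBG} then all lie in $[-\varepsilon^2,0]$. For $\varepsilon=1$ the two enclosures, with rounded endpoints, are
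\begin{align*}
\text{\cite[Theorem 5]{bg26}:}\quad&[-5.18,\,-0.018]\cup[1,\,4.68],\\
\text{exact set:}\quad&[-5.10,\,-2.30]\cup[-2,\,-1]\cup\{1\}\cup[1.08,\,4.54].
\end{align*}
\end{example}

\section{Preconditioning}
\label{sec:prec}

Split preconditioning with a positive definite block-diagonal matrix preserves the form \eqref{eq:arrow}, so our results apply to the preconditioned blocks. We illustrate this in the inexact setting of \cite[Theorem 10]{bg26}, extended to any $k$.

Let $A_1,\dots,A_k$ be zero, let each $B_i$ have full row rank, and put $S_i=B_iA_0^{-1}B_i^T$. Consider $\sP=\diag(\tilde A_0,\tilde S_1,\dots,\tilde S_k)$, where
\[
\alpha_0\tilde A_0\preceq A_0\preceq\beta_0\tilde A_0,\qquad \alpha_i\tilde S_i\preceq S_i\preceq\beta_i\tilde S_i,\qquad 0<\alpha_i\le\beta_i\quad(0\le i\le k).
\]
Let $\tilde\Gamma$ be the matrix $\Gamma_K$ of cosines for the row spaces of $\tilde B_i=\tilde S_i^{-1/2}B_i\tilde A_0^{-1/2}$. Put $D_\alpha=\diag(\sqrt{\alpha_1},\dots,\sqrt{\alpha_k})$, and define $D_\beta$ in the same way.

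\begin{corollary}[Eigenvalue bounds, $\sP^{-1}\sA$]
\label{cor:prec}
Suppose that $\rho(\tilde\Gamma)<1$, and let
\[
b_-=\lambda_{\min}\big(D_\alpha(I-\tilde\Gamma)D_\alpha\big),\qquad b_+=\lambda_{\max}\big(D_\beta(I+\tilde\Gamma)D_\beta\big).
\]
Then the eigenvalues of $\sP^{-1}\sA$ lie in
\[
\big[f_-(\alpha_0,0,\beta_0b_+),\ f_-(\beta_0,0,\alpha_0b_-)\big]\cup\big[\alpha_0,\ f_+(\beta_0,0,\beta_0b_+)\big].
\]
\end{corollary}

\begin{proof}
The leading block of $\sP^{-1/2}\sA\sP^{-1/2}$ has its spectrum in $[\alpha_0,\beta_0]$. From $\alpha_0A_0^{-1}\preceq\tilde A_0^{-1}\preceq\beta_0A_0^{-1}$ we obtain $\alpha_0\alpha_iI\preceq\tilde B_i\tilde B_i^T\preceq\beta_0\beta_iI$. By \eqref{eq:det}, the eigenvalues of $R(a,0,H)$ are $f_\pm(a,0,b)$, where $b$ ranges over the eigenvalues of $H$. Now apply Theorems \ref{thm:main} and \ref{thm:explicit}.
\end{proof}

For $k=2$, with $\tilde\gamma<1$ the cosine of the smallest angle, we have $b_+<\beta_1+\beta_2$ and $b_-\ge(1-\tilde\gamma)\min\{\alpha_1,\alpha_2\}$. The corresponding quantities in \cite[Theorem 10]{bg26} are $\beta_1+\beta_2$ and $(1-\tilde\gamma)^2\min\{\alpha_1,\alpha_2\}$. We do not claim that Corollary \ref{cor:prec} is optimal for this class of preconditioners, because the preconditioned blocks all depend on $\tilde A_0$ and do not vary independently.

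\section{Concluding remarks}
\label{sec:conc}

Block spectra and pairwise principal angles determine the possible eigenvalues of a block-arrow matrix through reduced matrices of order $2k$. The resulting set is exact for every $k$ and all block sizes with $n_0\ge m$, and it requires no rank assumptions. It also shows how regularization of one block compensates for rank deficiency in that block while other blocks remain unregularized.

For $n_0<m$ our set is still an enclosure, but we have not proved it exact. With $k$ unrestricted, an equally simple exact description is unlikely. Indeed, for the data of Example \ref{ex:theta} with all $n_i=1$, $i\in K$, the family $\sF$ is nonempty precisely when the vertices of $G$ can be assigned unit vectors in $\R^{n_0}$ with adjacent vertices orthogonal. Deciding this is NP-hard for every sufficiently large fixed $n_0$ \cite{ch23}. A natural next step is to allow a singular leading block, using angles between its range and the constraint row spaces as in \cite{bg23}.

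\end{document}
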